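# HIERARCHY HAS A PRICE: SHARP LIMITS ON MAXIMUM-ENTROPY UNIFORMITY FOR TREE-LIKE REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hyperbolic representations are asked both to spread out like a maximum-entropy reference and to reproduce the distances of a tree. We determine how closely the two requirements can be met together. Define the *price of hierarchy* as the least Kullback–Leibler divergence to the intrinsic maximum-entropy reference, among distributions concentrated on a set that embeds in some tree with distortion $D$ and additive error $a$. We compute this price up to universal factors in every constant curvature and every dimension $d\ge3$, whenever $a>0$ is at most a small constant multiple of the root-mean-square radius $R$. On spheres and in Euclidean space it has order $(d/D)\log(R/a)$. At curvature $-1$ and for $a\ge1$ it has order $d\,e^{-a/2}\min\{R,1/(D-1)\}$. The hyperbolic price thus grows linearly in $R$ when $D=1$ and stays bounded when $D>1$. In the same parameter range, the maximum-entropy reference is, up to a constant factor, the most expensive reference within its scale budget. The lower bound rests on an isoperimetric inequality for sets without wide loops.

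## 1 INTRODUCTION

Self-supervised learning prevents collapse by pulling the distribution of representations toward a dispersed reference (Wang & Isola, 2020). Hyperbolic representation learning tries to make distances between representations resemble those of a tree (Nickel & Kiela, 2017). These goals compete. A tree needs empty space between its branches, whereas a maximum-entropy reference puts mass everywhere.

Anonymous (2027) brings the two goals together. That paper defines a reference $\nu_{K,\rho}$ by maximizing Riemannian entropy at curvature $K$ under a scale budget $\rho$, and takes the Kullback–Leibler (KL) divergence $\mathrm{KL}(\mu\|\nu_{K,\rho})$ as its ideal uniformity criterion. It reports that this reference also improves hierarchical organization: in one setting, the stress against WordNet falls from 0.392 to 0.369. This raises the question of how far uniformity and hierarchy can be improved simultaneously.

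We answer the question when hierarchy is measured by worst-case agreement with a tree metric. Both the representation distribution and the tree may be chosen freely, so the lower bound applies to every encoder and every taxonomy. For $d\ge3$, and additive error at most a small constant multiple of $R=\sqrt\rho$, we prove the following.

- **A lower bound and a matching construction.** We determine the least KL divergence of a tree-like representation, up to factors independent of curvature, dimension, scale and both error parameters.
- **An extremal property of maximum entropy.** The construction works for every reference within the scale budget, and the intrinsic reference attains the worst case up to a constant factor.
- **Sharp tree approximation in hyperbolic space.** At curvature $-1$, distortion $1+\varepsilon\le2$, KL budget $\delta\le1$ and $R\ge C\log(d/\delta)$, the least additive error is $2\log(d\min\{R,1/\varepsilon\}/\delta)+O(1)$. We also show that every finite $1$-separated set has a subset of proportion $e^{-O(d/\varepsilon)}$ that embeds in a tree with distortion $1+\varepsilon$. The order of this exponent is optimal for small $\varepsilon$.

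## 2 Related Work

**Trees and hyperbolic space.** Suitably rescaled trees embed in hyperbolic space with distortion $1+\varepsilon$ (Sarkar, 2011; Sala et al., 2018). Those constructions do not address how much of a prescribed measure a tree-like set can carry. In the other direction, $N$ points of a Gromov-hyperbolic space are approximated by a tree with additive error $O(\log N)$ (Gromov, 1987). Embedding an entire hyperbolic ball in a regular tree requires quasi-isometry constants linear in its radius (Shchur, 2014). Building trees from multiscale decompositions of the boundary is an established idea (Buyalo & Schroeder, 2005; Krauthgamer & Lee, 2006), and our construction uses it.

**Tree approximation on average.** Chatterjee & Sloman (2021) study the mean error over independent pairs. Yim (2026) bounds this error, for Gromov products in a finite hyperbolic metric space, by a constant multiple of the hyperbolicity, for every measure. However, independent samples from a large thin shell look like a regular simplex after rescaling (Yokota, 2026), so such averages say little about deep branches. We require accuracy for every pair and determine how much mass must be given up.

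**Metric Ramsey theory.** Every $N$-point metric space has a subset of size $N^{1-O(1/D)}$ with ultrametric distortion $D$ (Mendel & Naor, 2007; Naor & Tao, 2012). For $1<D<2$, only logarithmic size is guaranteed (Bartal et al., 2005). We use random ball carving (Calinescu et al., 2005) in the form given by Naor and Tao. Our upper bounds for $K\ge0$ and for $D=1$ are routine given these methods. The new feature of the construction is a depth-dependent margin, which makes the total loss independent of the radius for every $D>1$.

The closest lower bound is due to Lee, Mendel & Moharrami (2012): a subset of $\mathbb R^n$ with ultrametric distortion $D$ has Hausdorff dimension at most $(1-\frac1{2(D+1)})n$. We follow their idea of tracking the volume of growing neighborhoods. Their proof needs the components of a neighborhood to have small diameter, which fails for trees because trees contain long paths. Proposition 1 removes that requirement and keeps the linear dependence on dimension.

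## 3 Preliminaries

### 3.1 The Intrinsic MaxEnt Reference

Throughout, $d\ge3$ and $\mathcal E$ is the complete simply connected $d$-dimensional space of constant curvature $K$. Fix $o\in\mathcal E$, and put $r(z)=\operatorname{dist}(z,o)$ and $\kappa=\sqrt{\max\{-K,0\}}$. Let $s_K(r)$ equal $\sin(\sqrt Kr)/\sqrt K$, $r$, or $\sinh(\kappa r)/\kappa$, according as $K$ is positive, zero, or negative. Write $\sigma$ for the uniform probability measure on $\mathbb S^{d-1}$.

The reference $\nu=\nu_{K,\rho}$ maximizes entropy relative to Riemannian volume subject to $\mathbb E r^2\le\rho$ (Pennec, 2006; Anonymous, 2027). It is the law of $\exp_o(r\omega)$, where $\omega\sim\sigma$ and $r$ is independent of $\omega$ with density

$$q(r)\propto s_K(r)^{d-1}e^{-\lambda r^2},\qquad\lambda\ge0.\tag{1}$$

For $K>0$ we assume that $\rho$ is at most the second moment of the uniform law, since larger budgets give the same reference. Thus $\mathbb E_\nu r^2=\rho=R^2$ in all cases.

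Two points $x,x'$ of equal radius $r$ and directions $\omega,\omega'$ satisfy

$$s_K\big(\tfrac12\operatorname{dist}(x,x')\big)=\tfrac12s_K(r)\,|\omega-\omega'|.\tag{2}$$

The letters $c,C$ and the relations $\lesssim,\gtrsim$ involve only positive universal constants. We set $1/0=\infty$ and $\log_+=\max\{\log,0\}$.

### 3.2 Tree-Like Representations

A real tree is a metric space in which any two points are joined by a unique arc, and that arc is a geodesic. Weighted trees are examples.

**Definition 1 (Tree-Like Set).** Let $D\ge1$ and $a\ge0$. A set $A\subset\mathcal E$ is *$(D,a)$-tree-like* if there are a real tree $T$ and a map $f:A\to T$ such that

$$\operatorname{dist}(x,y)\le d_T(fx,fy)\le D\operatorname{dist}(x,y)+a\qquad(x,y\in A).\tag{3}$$

The degrees, edge lengths and root of $T$ are unrestricted. Two-sided errors are also covered. If the left inequality holds only up to an additive error $a'$, hanging each point from its image by an edge of length $a'/2$ gives (3) with $a+a'$.

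## 4 The Price of Hierarchy Across Constant-Curvature Geometries

**Definition 2 (Price of Hierarchy).** For a Borel probability measure $\pi$ on $\mathcal E$, let $\Pi_\pi(D,a)$ be the infimum of $\mathrm{KL}(\mu\|\pi)$ over all $\mu$ concentrated on a Borel $(D,a)$-tree-like set.

If $\mu(A)=1$, then $\mathrm{KL}(\mu\|\pi)\ge-\log\pi(A)$, with equality for $\mu=\pi(\cdot\mid A)$. Hence

$$\Pi_\pi(D,a)=-\log\sup\{\pi(A):A\text{ is Borel and }(D,a)\text{-tree-like}\}.\tag{4}$$

For $\mu$ within the scale budget, the entropy deficit $H(\nu)-H(\mu)$ equals $\mathrm{KL}(\mu\|\nu)+\lambda(\rho-\mathbb E_\mu r^2)$. A lower bound on $\Pi_\nu$ is therefore also a lower bound on lost entropy.

Put $\ell=\min\{R,1/\kappa\}$ and

$$\Phi=\underbrace{\frac1D\log_+\frac\ell a}_{\Phi_1}+\underbrace{e^{-\kappa a/2}\min\Big\{\kappa R,\frac1{D-1}\Big\}}_{\Phi_2}.\tag{5}$$

**Theorem 1 (Sharp Price of Hierarchy).** There are universal constants $c,C>0$ such that the following holds for all $K$, all $d\ge3$, all $\rho=R^2$ as in Section 3.1, all $D\ge1$ and all $0<a\le cR$.

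(i) The intrinsic MaxEnt reference satisfies $\Pi_\nu(D,a)\ge c\,d\,\Phi$.

(ii) Every probability measure $\pi$ with $\mathbb E_\pi r^2\le\rho$, including $\nu$, satisfies $\Pi_\pi(D,a)\le C\,d\,\Phi$.

*Proof.* Appendices A.3 and A.5. □

The term $\Phi_1$ comes from scales below the curvature radius, and $\Phi_2$ from scales above it. The main regimes, all with $a\le cR$, are as follows.

| Geometry | Distortion | Order of $\Pi_\nu(D,a)$ |
|---|---|---|
| $K\ge0$ | $D\ge1$ | $(d/D)\log(R/a)$ |
| $K=-1$, $a\ge1$ | $1\le D\le1+1/R$ | $d\,R\,e^{-a/2}$ |
| $K=-1$, $a\ge1$ | $D\ge1+1/R$ | $d\,e^{-a/2}/(D-1)$ |

Fix $a\ge1$ and $D$, and let $R$ grow. If $D=1$, hyperbolic space is more expensive than Euclidean space, with a linear price against a logarithmic one. If $D>1$, the comparison reverses, because the hyperbolic price stays bounded.

## 5 Lower Bound via Isoperimetry on Geodesic Shells

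The reference is uniform on each geodesic sphere about $o$, so we bound the fraction of one sphere that a tree-like set can occupy. Neighborhoods of such a set have the following property, a variant of the bottleneck condition of Manning (2005).

Call $U\subset\mathbb S^{d-1}$ *$L$-thin* if, whenever a closed curve in $U$ is cut into four consecutive arcs, some two opposite arcs contain points at Euclidean distance at most $L$. Write $\operatorname{vol}U=\mathcal H^{d-1}(U)$ and $\operatorname{per}U=\mathcal H^{d-2}(\partial U)$.

**Proposition 1 (Isoperimetry of Thin Sets).** There is a universal $c_0\in(0,1/12]$ with the following property. If $d\ge3$, $0<L\le c_0$, and $U\subset\mathbb S^{d-1}$ is an $L$-thin finite union of open caps, then

$$\operatorname{per}U\ge\frac{c_0d}{L}\operatorname{vol}U.\tag{6}$$

*Proof.* Appendix A.1. □

A single cap shows that the order $d/L$ is optimal. The idea of the proof is that a set of small perimeter contains a long random loop with probability at least $16^{-d}$. Opposite arcs of such a loop come close with much smaller probability.

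Put $\beta=c_0/4$, $r_*=\min\{r,s_K(r)\}$ and $A_r=\{\omega:\exp_o(r\omega)\in A\}$.

**Proposition 2 (Shell Occupancy).** Let $A$ be Borel and $(D,a)$-tree-like with $a>0$. Let $y\ge a/\beta$ and $Ky^2\le1$. Every radius $r$ with $r_*\ge y$ satisfies

$$\sigma(A_r)\le e^{-\beta d\,I(y)},\qquad I(y)=\int_0^{(\beta y-a/2)/D}\frac{s_K'(u)}{s_K(Du+a/2)}\,du.\tag{7}$$

Moreover,

$$I(y)\ge\tfrac12e^{-\kappa a/2}\min\Big\{\frac{\kappa\beta y}{2D},\frac1{D-1}\Big\},\tag{8}$$

$$I(y)\ge\frac1{2eD}\log\frac{2\beta y}{a}\qquad\text{if }\kappa y\le1.\tag{9}$$

*Proof.* Appendix A.2. □

## 6 Matching Construction via Depth-Dependent Margins

At each depth $t$ we cut the sphere of directions into cells of size about $e^{-t}$ and discard points near cell boundaries. A fixed relative margin would lose the same fraction of mass at every level, for a total price proportional to $R$.

When $D>1$, a point far below level $t$ needs much less margin at that level. If it is separated there from another point, their distance is already large, and the multiplicative allowance absorbs the error. The relative margins can therefore decay geometrically, and the losses are summable.

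**Proposition 3 (Large Tree-Like Sets).** Let $K=-1$, $a\ge1$ and $D\ge1$. There is a random Borel set $A$, almost surely $(D,a)$-tree-like, such that every $z\in\mathcal E$ satisfies

$$\mathbb P(z\in A)\ge\exp\Big(-440\,d\,e^{-a/2}\min\Big\{r(z),\frac1{D-1}\Big\}\Big).\tag{10}$$

*Proof.* Appendix A.4. □

For a jointly measurable random tree-like set, (4), Fubini's theorem and Jensen's inequality give

$$\Pi_\pi(D,a)\le-\log\mathbb E\,\pi(A)\le\int-\log\mathbb P(z\in A)\,d\pi(z).\tag{11}$$

## 7 Consequences for Hyperbolic Representations

Throughout this section $K=-1$ and $d\ge3$.

### 7.1 How Accurate Can a Nearly Uniform Hierarchy Be?

**Corollary 1 (Optimal Additive Error).** Let $0\le\varepsilon\le1$, $0<\delta\le1$ and $R\ge C\log(d/\delta)$. With a universally bounded error term,

$$\inf\{a>0:\Pi_\nu(1+\varepsilon,a)\le\delta\}=2\log\frac{d\min\{R,1/\varepsilon\}}{\delta}+O(1).$$

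*Proof.* Let $X\ge3$ be the argument of the logarithm. By (10) and (11), $a=2\log(440X)$ is feasible. A feasible $a\le cR$ satisfies $a\ge2\log(cX)$ by Theorem 1(i). Any $a>cR$ satisfies $a\ge2\log(dR/\delta)\ge2\log X$ when $C$ is large enough. □

In particular, fitting half of the reference mass to one tree with $D=1$ takes additive error $2\log(dR)+O(1)$.

### 7.2 Does a Different Radial Reference Help?

**Corollary 2 (Other Isotropic References).** Fix $d$, $a\ge1$ and $D>1$. Let $\pi_n$ be isotropic about $o$, with radius tending to infinity in probability. The lower and upper limits of $\Pi_{\pi_n}(D,a)$ both have order $d\,e^{-a/2}/(D-1)$.

*Proof.* The upper bound follows from (10) and (11). By Proposition 2, $e^{-\Pi_{\pi_n}}\le\pi_n(r<y)+e^{-\beta dI(y)}$. Let $n\to\infty$, and then take $y$ large in (8). □

The corollary includes the wrapped normal as $\rho\to\infty$. In this limit, the choice between the tangent and intrinsic references changes the price by at most a constant factor.

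### 7.3 Finite Sets of Representations

**Corollary 3 (Nearly Isometric Trees of Linear Size).** Let $0<\varepsilon\le1$. Every finite $N\subset\mathcal E$ with pairwise distances at least $1$ has a $(1+\varepsilon,0)$-tree-like subset of size at least $e^{-Cd/\varepsilon}|N|$. For $\varepsilon\le c$, there are arbitrarily large such $N$ in which every $(1+\varepsilon,0)$-tree-like subset has size at most $e^{-cd/\varepsilon}|N|$.

*Proof.* Apply Theorem 1(ii) to the uniform measure on $N$, with $\rho$ large, $D=1+\varepsilon/2$ and $a=\varepsilon/2$. Then $\Phi\le4/\varepsilon$, and $a\le(\varepsilon/2)\operatorname{dist}(x,y)$ for distinct points. This proves the first assertion.

For the second, let $N$ be a maximal $1$-separated subset of the geodesic sphere of large radius $r$. Let $S\subset N$ be $(1+\varepsilon,0)$-tree-like, and let $A$ consist of the points of that sphere at distance less than $1/2$ from $S$. Hang each point of $A$ by an edge of length $1/2$ from the image of its nearest point of $S$. This shows that $A$ is $(1+\varepsilon,3)$-tree-like.

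The balls of radius $1/2$ about $N$ are disjoint, and those of radius $1$ cover the sphere. By (2), the corresponding caps of directions have Euclidean radii in ratio $2\cosh(1/4)<3$. The cap comparison (14) in Appendix A.4 gives $\sigma(A_r)\ge3^{-d}|S|/|N|$. For large $r$, (7) and (8) give $\sigma(A_r)\le\exp(-\beta e^{-3/2}d/(2\varepsilon))$. The factor $3^d$ is absorbed when $\varepsilon$ is small. □

## 8 Conclusion

For $d\ge3$ and $0<a\le cR$, the least KL divergence from a tree-like representation to the intrinsic MaxEnt reference has order $d\Phi$. No encoder or choice of tree does better by more than a universal factor. At fixed negative curvature and additive error, any fixed distortion greater than one makes the price bounded in the representation scale.

The result concerns population KL divergence and worst-case distances between representations. It does not bound a minibatch surrogate or the stress of class prototypes, so it is consistent with the experiments of Anonymous (2027). The universal constants are not optimized. Dimension two is not covered, because a long arc of a circle is thin and Proposition 1 fails there.

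## A Proofs and Derivations

### A.1 Isoperimetry of Thin Sets (Proposition 1)

We may assume that $U$ is nonempty.

**Dimension three.** Let $\gamma\subset\mathbb S^2$ be a circle of Euclidean radius $L$. Its opposite quarter arcs are $\sqrt2L$ apart, so no rotation of $\gamma$ lies in $U$. A uniformly random rotation sends a fixed point of $\gamma$ into $U$ with probability $\operatorname{vol}U/(4\pi)$, and the rotated circle then meets $\partial U$.

By Poincaré's formula (Santaló, 1976), piecewise smooth curves on $\mathbb S^2$ of lengths $l_1,l_2$ meet in $l_1l_2/(2\pi^2)$ points on average when one is rotated uniformly. Hence $\operatorname{vol}U/(4\pi)\le L\operatorname{per}U/\pi$. This gives (6) for any $c_0\le1/12$.

**A loop that stays inside.** Now let $d\ge4$, and put

$$\Omega=\{t\omega:\omega\in U,\ \tfrac12<t<1\},\qquad h=\frac{\mathcal H^{d-1}(\partial\Omega)}{|\Omega|}.$$

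The two spherical faces contribute $d(1+2^{1-d})/(1-2^{-d})\le2d$ to $h$. On the lateral face, $t^{d-2}\le2t^{d-1}$. Therefore

$$h\le2d+2\operatorname{per}U/\operatorname{vol}U.\tag{12}$$

Let $\eta=1/(2h)$, and let $\varphi$ be the density of $\mathcal N(0,\eta^2I_d)$. Equip $\Omega$ with the uniform probability measure, and define a bounded self-adjoint operator on $L^2(\Omega)$ by

$$P\psi(x)=\int\varphi(x-x')\,\mathbf 1\{[x,x']\subset\Omega\}\,\psi(x')\,dx'.$$

If $x\in\Omega$ and $[x,x+v]\not\subset\Omega$, then $x\in\partial\Omega-[0,1]v$. By the area formula, this set has volume at most $\int_{\partial\Omega}|\langle v,\mathbf n\rangle|\,d\mathcal H^{d-1}$, where $\mathbf n$ is the unit normal. Averaging over $v\sim\varphi$ gives $\langle1,P1\rangle\ge1-\eta h=1/2$. The spectral theorem and Jensen's inequality then give

$$\langle1,P^{2d}1\rangle\ge4^{-d}.$$

This step is the even case of the inequality of Blakley & Roy (1965).

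Let $x$ be uniform in $\Omega$. Independently, let $W,\widetilde W$ be independent walks from $0$ with $2d$ steps of density $\varphi$, interpolated linearly. Put

$$X(t)=x+W(t),\qquad X'(t)=x+\widetilde W(t)+\frac t{2d}\big(W(2d)-\widetilde W(2d)\big).$$

A Gaussian bridge is independent of the walk's endpoint. Thus, given $x$ and $W(2d)$, the paths $X,X'$ are independent and identically distributed, and they have the same endpoints. The path $X$ stays in $\Omega$ with probability $\langle1,P^{2d}1\rangle$. By Cauchy–Schwarz, both paths stay in $\Omega$ with probability at least $16^{-d}$.

**Opposite arcs rarely come close.** When both paths stay in $\Omega$, their radial projections form a closed curve in $U$. Cut it at the two common endpoints and at time $d$ on each path. By thinness, after possibly exchanging $X$ and $X'$, there are $s\in[0,d]$ and $t\in[d,2d]$ at which the directions of $X(s)$ and $X'(t)$ are within $L$. Hence

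$$|X'(t)-\alpha X(s)|\le L,\qquad\alpha=|X'(t)|/|X(s)|\le2.$$

Put $Y=\eta d/L$. We show that $Y$ is universally bounded, and may assume $Y\ge1$. A standard Gaussian vector $G\in\mathbb R^d$ has $\mathbb Ee^{|G|^2/4}=2^{d/2}$. So, except with probability $4de^{-24d}$, every step of both paths has length at most $10\eta\sqrt d$.

Place a uniform grid of $\lceil10Y\sqrt d\rceil\le11Y\sqrt d$ times in each of $[0,d]$ and $[d,2d]$. When the step bound holds, rounding $s,t$ to grid times $s',t'$ moves each path by at most $L$. Thus $X'(t')$ is within $4L$ of the line $\mathbb RX(s')$.

Fix $s',t'$, and condition on $x$, $W|_{[0,d]}$ and $\widetilde W$. The line is now fixed, while $X'(t')$ is an isotropic Gaussian with coordinate variance $(t'/2d)^2d\eta^2\ge d\eta^2/4$. Project onto the orthogonal complement of the line, which has dimension $n=d-1$. The unit ball there has volume at most $(2\pi e/n)^{n/2}$. The probability of lying within $4L$ of the line is therefore at most

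$$\Big(\frac{2\pi e}n\Big)^{n/2}(4L)^n\Big(\frac{\pi d\eta^2}2\Big)^{-n/2}=\Big(\frac{8\sqrt{ed/n}}Y\Big)^n\le\Big(\frac{16}Y\Big)^{d-1}.$$

A union bound over grid pairs and the two orders of the paths yields

$$16^{-d}\le4de^{-24d}+242\,d\,Y^2(16/Y)^{d-1}.$$

The first term on the right is at most $16^{-d}/2$. Hence $Y^{d-3}\le484\,d\,16^{2d-1}$. Since $d\ge4$, we obtain $Y\le C_0$ for a universal $C_0\ge2$.

It follows that $h\ge d/(2C_0L)$. By (12), for $L\le1/(8C_0)$,

$$\frac{\operatorname{per}U}{\operatorname{vol}U}\ge\frac d{4C_0L}-d\ge\frac d{8C_0L}.$$

Take $c_0=1/(8C_0)$. □

### A.2 Shell Occupancy (Proposition 2)

Assume that $A_r$ is nonempty, and identify directions with points at radius $r$. Put

$$u_1=\frac{\beta y-a/2}{D},\qquad w(u)=\frac{s_K(u)}{s_K(r)},\qquad L(u)=\frac{4s_K(Du+a/2)}{s_K(r)}.$$

The function $s_K$ increases on $[0,\beta y]$. Also $s_K(\beta y)\le\beta s_K(r)$. For $K\le0$ this follows from convexity, and for $K>0$ from $s_K(\beta y)\le\beta y$ and $y\le s_K(r)$. Hence $L(u)\le c_0$ for $0<u\le u_1$.

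Fix $0<u_0<u_1$. Choose a finite $F\subset A_r$ whose open caps of Euclidean radius $w(u_0)$ cover $A_r$. Let $U_u$ be the union of the open caps of radius $w(u)$ centered at $F$.

**The set $U_u$ is $L(u)$-thin.** Take a closed curve in $U_u$ cut into four arcs. Choose $z_1,\dots,z_4\in F$ whose caps contain the successive cut points, with indices taken modulo four.

The $i$th arc is connected. So there is a chain of centers from $z_i$ to $z_{i+1}$ in which every cap meets that arc and consecutive caps intersect. By (2), consecutive centers have geodesic distance less than $2u$. Their tree images are therefore within $S=2Du+a$. The tree segments between consecutive images cover $[fz_i,fz_{i+1}]$, so every point of this segment is within $S/2$ of the image of a center in the chain.

Some two opposite segments among the four intersect. Indeed, if $[fz_1,fz_2]$ and $[fz_3,fz_4]$ are disjoint, both remaining segments contain the shortest arc joining them. Consequently two opposite chains contain centers at tree distance at most $S$, and hence at geodesic distance at most $S$. By (2), the corresponding arcs come within Euclidean distance

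$$2w(u)+2s_K(S/2)/s_K(r)\le L(u).$$

**Volume growth.** Euclidean distance to $F$ is $1$-Lipschitz on the sphere. The coarea formula and Proposition 1 give, for almost every $u\in(u_0,u_1)$,

$$\frac d{du}\log\operatorname{vol}U_u\ge w'(u)\frac{\operatorname{per}U_u}{\operatorname{vol}U_u}\ge\beta d\,\frac{s_K'(u)}{s_K(Du+a/2)}.$$

The increment of a nondecreasing function is at least the integral of its derivative. Integrate, use $A_r\subset U_{u_0}$ and $\sigma(U_{u_1})\le1$, and let $u_0\downarrow0$. This proves (7).

**Estimating the integral.** With $v=Du+a/2$, we have

$$\frac{s_K'(u)}{s_K(v)}\ge e^{-\kappa(v-u)}\max\Big\{\kappa,\frac1{2v}\Big\}.$$

For $K<0$, this holds because the left side is at least $\kappa e^{-\kappa(v-u)}/(1-e^{-2\kappa v})$. For $K\ge0$, it follows from $s_K'(u)\ge1/2$ and $s_K(v)\le v$.

Since $u_1\ge\beta y/(2D)$, the first entry of the maximum gives

$$I(y)\ge e^{-\kappa a/2}\int_0^{\kappa\beta y/(2D)}e^{-(D-1)x}\,dx,$$

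which implies (8). If $\kappa y\le1$, the second entry bounds the integrand below by $1/(2ev)$, which implies (9). □

### A.3 The Lower Bound (Theorem 1(i))

**Mass of small shells.** We first show that, for $0<y\le R/128$,

$$\nu(r_*<y)\le\tfrac12(32y/R)^{d/5}e^{-d\kappa R/160}.\tag{13}$$

The function $rq(r)$ vanishes at both ends of its domain. Integrating its derivative and using $rs_K'(r)/s_K(r)\le1+\kappa r$ gives

$$2\lambda R^2=1+(d-1)\,\mathbb E_\nu\frac{rs_K'(r)}{s_K(r)}\le d(1+\kappa R).$$

For $r\le R/8$, it follows that $2\lambda r\le\frac d8(\frac1r+\kappa)$. In the same range $s_K'/s_K\ge\frac12(\frac1r+\kappa)$, where for $K>0$ we use $\sqrt KR\le\pi$. Since $(d-1)/2\ge d/3$,

$$(\log q)'(r)\ge\frac d5\Big(\frac1r+\kappa\Big)\qquad(0<r\le R/8).$$

In particular $q$ increases on this interval, so $q(R/16)\le16/R$. For $x\le R/32$, integrating from $x$ to $R/16$ gives

$$\nu(r\le x)\le xq(x)\le(16x/R)^{1+d/5}e^{-d\kappa R/160}.$$

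For $K\le0$ we have $r_*=r$. For $K>0$ we have $r_*\ge\frac12\min\{r,\pi/\sqrt K-r\}$, and $q(\pi/\sqrt K-r)\le q(r)$ for $r\le\pi/(2\sqrt K)$. In either case $\nu(r_*<y)\le2\nu(r\le2y)$, which proves (13).

**Combining the shells.** Suppose $a/\beta\le y\le R/128$, and put

$$b=\max\{e^{-\beta dI(y)},\ (32y/R)^{d/5}e^{-d\kappa R/160}\}\le1.$$

By (7) and (13), every Borel $(D,a)$-tree-like set satisfies

$$\nu(A)\le\tfrac b2+\big(1-\tfrac b2\big)b\le\sqrt b.$$

The last inequality is equivalent to $(\sqrt b-1)^2(\sqrt b+2)\ge0$. Therefore

$$\Pi_\nu\ge\frac d2\min\Big\{\beta I(y),\ \frac15\log\frac R{32y}+\frac{\kappa R}{160}\Big\}.$$

Let $\Lambda=(128/\beta)^4$ and assume $a\le R/\Lambda$. We use two choices of $y$.

(a) If $\ell/a\ge\Lambda$, take $y=\sqrt{a\ell}$. This lies in the permitted range and satisfies $\kappa y\le1$. Both $2\beta y/a$ and $R/(32y)$ are at least $(\ell/a)^{1/4}$. By (9), $\Pi_\nu\gtrsim d\Phi_1$.

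(b) If $\kappa R\ge1$, take $y=R/128$. Considering $D\le2$ and $D\ge2$ separately shows that $\kappa R/D\ge\frac12\min\{\kappa R,1/(D-1)\}$. By (8), $\Pi_\nu\gtrsim d\Phi_2$.

If $\kappa R<1$, then $\ell=R$, so (a) applies. This suffices because $\Phi_2\le2/D\le\Phi_1$.

If $\kappa R\ge1$, then (b) applies, and we are done if (a) also applies or $\Phi_1=0$. In the remaining case $1<\ell/a<\Lambda$ and $\kappa a<1$. Then $\Phi_1\le(\log\Lambda)/D$ and $\Phi_2\ge e^{-1/2}/D$, so (b) suffices. □

### A.4 Large Tree-Like Sets (Proposition 3)

**Ball carving.** Work either in $\mathcal E$ or on $\mathbb S^{d-1}$ with Euclidean distance. Let centers arrive in time as a Poisson process with intensity given by volume. Fix a radius $\theta$, and assign each point $z$ a margin $w(z)>0$. The point *survives* if the earliest center within $\theta+w(z)$ of it is within $\theta$. That center is its *label*.

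Survivors with equal labels are within $2\theta$. Survivors $z,z'$ with different labels are more than $\min\{w(z),w(z')\}$ apart. Indeed, if the label of $z$ arrived first, then it is farther than $\theta+w(z')$ from $z'$.

If $V$ denotes ball volume, a point with margin $w$ survives with probability

$$\frac{V(\theta)}{V(\theta+w)}\ge\begin{cases}(1+w/\theta)^{-d}&\text{on }\mathbb S^{d-1},\\(1+w/\theta)^{-d}e^{-d\kappa w}&\text{in }\mathcal E.\end{cases}\tag{14}$$

Both estimates follow by rescaling the volume integral. On the sphere, $V'(s)$ is proportional to $s^{d-2}(1-s^2/4)^{(d-3)/2}$ for $s<2$. In $\mathcal E$, it is proportional to $s_K(s)^{d-1}$, and $s_K(s)e^{-\kappa s}/s$ is nonincreasing. Our margins are Borel functions and there are countably many centers, so all survival sets below are jointly measurable.

**The margins.** Put $\varepsilon=D-1$. For real $i\ge0$ let

$$\zeta(i)=\begin{cases}e^{-\varepsilon i/8},&\varepsilon\le4,\\(4/\varepsilon)e^{-i/2},&\varepsilon>4.\end{cases}$$

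Then

$$\varepsilon\log\big(1+\zeta(i)e^i\big)\ge2\min\{i,\log(1/\zeta(i))\}.\tag{15}$$

For $\varepsilon\le4$, the left side is at least $\varepsilon i/2\ge2\log(1/\zeta(i))$. For $\varepsilon>4$, concavity bounds it below by $4\log(1+e^{i/2})\ge2i$.

A point of radius $r$ is *active* at level $t\in\{0,1,2,\dots\}$ if $i=r-a/2-t\ge0$. Independently at each level, carve the directions of the active points using

$$\theta_t=e^{-t}/5,\qquad w=8e^{-t-a/2}\zeta(i).$$

Let $A$ consist of the points that survive every level at which they are active.

A point has at most $2r$ active levels, since $a\ge1$. Its values of $i$ are nonnegative and spaced by one. Summing a geometric series gives $\sum\zeta(i)\le\min\{2r,11/\varepsilon\}$. Since $w/\theta_t=40e^{-a/2}\zeta(i)$, (14) proves (10).

**The tree.** For distinct $x,y\in A$, let $m(x,y)$ be the first level at which both are active and have different labels. Set $m(x,y)=\infty$ if there is no such level. Define

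$$g(x,y)=\min\{r(x)-a/2,\ r(y)-a/2,\ m(x,y)\}.$$

For distinct $x,y,z$,

$$g(x,z)\ge\min\{g(x,y),g(y,z)\},\tag{16}$$

because all three points are active and share a label at every level below the right side.

Take an interval $[-a/2,r(x)]$ for each $x\in A$, and glue the intervals of $x$ and $y$ along $[-a/2,g(x,y)]$. By (16), the identifications are consistent and produce a real tree. Send $x$ to the endpoint $r(x)$ of its interval. For distinct points,

$$d_T(fx,fy)=r(x)+r(y)-2g(x,y).\tag{17}$$

It remains to verify (3). Let $r,r'$ be the radii of $x,y$, and put $\Delta=\operatorname{dist}(x,y)$. Let $\chi=|\omega-\omega'|/2$, where $\omega,\omega'$ are their directions.

**No contraction.** If $g\le0$, then $\Delta\le r+r'\le d_T$. Otherwise the points share a label at level $\lceil g\rceil-1$, so $\chi\le e^{1-g}/5$. Move both points radially inward to radius $g+a/2$. Since $a\ge1$,

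$$\chi\sinh(g+a/2)\le\tfrac e{10}e^{a/2}\le\sinh(a/2).$$

By (2), the moved points are within $a$. Hence $\Delta\le(r+r'-2g-a)+a=d_T$.

**Bounded expansion.** If $g=\min\{r,r'\}-a/2$, then $d_T=|r-r'|+a\le\Delta+a$.

Otherwise the points have different labels at level $t=g$, and their directions are farther apart than one of their two margins. Name that point $x$, without assuming any order between $r$ and $r'$. With $i=r-a/2-t$,

$$\chi\ge4e^{-t-a/2}\zeta(i).$$

We use three lower bounds on hyperbolic distance:

$$\Delta\ge r'-r,\qquad\Delta\ge r+r'+2\log\chi,\qquad\sinh\Delta\ge\chi\sinh r.\tag{18}$$

The first is the triangle inequality. For the second, the law of cosines gives

$$\sinh^2\tfrac\Delta2=(1-\chi^2)\sinh^2\tfrac{r-r'}2+\chi^2\sinh^2\tfrac{r+r'}2,$$

and the same identity with $\cosh$ throughout. Drop the first term in each, take square roots and add. The third follows from the law of sines when the angle at $o$ is at most $\pi/2$, and from $\Delta\ge r$ otherwise.

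The first two bounds in (18) imply

$$d_T=r+r'-2t\le\Delta+a+2\min\{i,\log(1/\zeta(i))\}.$$

Since $r\ge1/2$, we have $\sinh r\ge e^r/4$. The third bound therefore gives $\Delta\ge\operatorname{arsinh}(\zeta(i)e^i)\ge\log(1+\zeta(i)e^i)$. By (15), $d_T\le(1+\varepsilon)\Delta+a$. □

### A.5 The Upper Bound (Theorem 1(ii))

The statement is invariant under rescaling, so for $K<0$ we take $\kappa=1$. If $\kappa a\ge1$, then (10), (11) and $\mathbb E_\pi r\le R$ give $\Pi_\pi\le440\,d\,\Phi_2$.

Assume from now on that $\kappa a<1$ and $a\le R/e$. Then $\Phi\gtrsim1/D$, by $\Phi_2$ if $\kappa R\ge1$ and by $\Phi_1$ otherwise. It therefore suffices to prove

$$\Pi_\pi\lesssim\frac dD\log\Big(2+\frac\ell a\Big)+d\min\{\kappa R,1/\varepsilon\},\qquad\varepsilon=D-1.\tag{19}$$

All random choices below are independent.

**Case 1: $D\le36$ and $\kappa R\le1/\varepsilon$.** A ball of radius $a/2$ is $(1,a)$-tree-like: map its points to the tips of a star with legs of length $a/2$. Choose its center uniformly in $B(o,2R+a/2)$. Each point of $B(o,2R)$ is covered with probability $V(a/2)/V(2R+a/2)$, and $\pi(B(o,2R))\ge3/4$ by Markov's inequality. By (14),

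$$\Pi_\pi\le\log\tfrac43+d\log(1+4R/a)+2d\kappa R.$$

Since $R/\ell\le e^{\kappa R}$, this proves (19).

**Case 2: $D\le36$ and $\kappa R>1/\varepsilon$.** Here $K=-1$, $0<\varepsilon\le35$ and $\ell\ge1/35$. Apply Proposition 3 with parameters $(1+\varepsilon/2,1)$, obtaining a random set and a map $f$ to a tree $T_1$. Carve this set in $\mathcal E$ with radius $a/2$ and margin $w=2+12/\varepsilon$.

Group the survivors by label, and choose a point $z_Q$ in each group $Q$. Attach an edge of length $1$ at $f(z_Q)$. At its other end attach a star with legs of length $a/2$, and map the points of $Q$ to the tips. Within a group, (3) holds as in Case 1.

Points $x\in Q$ and $y\in Q'$ in different groups have new tree distance

$$d_T=d_{T_1}(fz_Q,fz_{Q'})+2+a.$$

The groups have diameter less than one. With $\Delta=\operatorname{dist}(x,y)>w$, this gives

$$\Delta\le d_T\le(1+\varepsilon/2)(\Delta+2)+4\le(1+\varepsilon)\Delta.$$

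By (10), (11) and (14),

$$\Pi_\pi\le880\,d/\varepsilon+d\log(1+2w/a)+dw\lesssim d/\varepsilon+d\log(1/a),$$

which proves (19).

**Case 3: $D>36$.** Put $\theta_j=2^{j-1}a$ and $w_j=4\theta_j/D$. For $K\ge0$ use all scales $j\ge0$. For $K=-1$ use $0\le j\le J$, where $J$ is determined by $1\le\theta_J<2$.

At scale $j$, draw $t_j$ uniformly from $[\theta_j/2,\theta_j]$ and proceed as follows.

- Keep the points with $r\le t_j$ and give them the label $o$.
- Discard the points with $t_j<r\le t_j+w_j$.
- Carve the remaining points with radius $\theta_j$ and margin $w_j$.

Equal labels imply distance at most $2\theta_j$, and different labels imply distance greater than $w_j$.

A point with $r\le\theta_j/2$ always survives scale $j$. By (14), any other point survives with probability at least

$$(1-8/D)(1+4/D)^{-d}e^{-8d/D}\ge e^{-Cd/D}.$$

A point of radius $r$ is at risk at no more than $C\log(2+\min\{r,1/\kappa\}/a)$ scales. This bound is increasing and concave in $r$. So the contribution of all scales to (11) is at most $C(d/D)\log(2+\ell/a)$.

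For distinct points surviving every scale, let $j$ be the largest scale at which their labels differ, with $j=-1$ if there is none. For $K\ge0$ this is finite, because both labels are eventually $o$. Put $u(x,y)=2\theta_{j+1}$. This defines an ultrametric, and

$$u(x,y)\le D\operatorname{dist}(x,y)+a,$$

since $u=a$ if $j=-1$ and $u=Dw_j$ otherwise. Agreement of the labels at scale $j+1$ gives $\operatorname{dist}\le u$, except when $K=-1$ and $j=J$. In that case $4\le u<8$. Ultrametrics embed isometrically in real trees, so the proof is complete for $K\ge0$.

For $K=-1$ we join these local trees at large scales. Put $D_1=D/18>2$. Intersect the survivors with the set of Proposition 3 for parameters $(D_1,1)$, whose tree, map and gluing function we denote by $T_1$, $f$ and $g$. Also retain only radii in the bands

$$[b_k,b_k+1],\qquad b_k=(k+\xi)(1+1/D_1),\quad k\in\mathbb Z,$$

where $\xi$ is uniform on $[0,1]$. These two restrictions add at most $440d/(D_1-1)+1/D_1\lesssim d/D$ to (11).

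Within band $k$, place distinct $x,y$ in the same *block* if $g(x,y)\ge b_k-1$. By (16), this defines a partition. By (17), points in one block have $T_1$-distance at most $4$, and hence geodesic distance at most $4$. Thus $\operatorname{dist}\le u$ on each block.

Points in different blocks of one band have $T_1$-distance greater than $2$, and hence geodesic distance greater than $1/D_1$. Points in different bands are also at least $1/D_1$ apart.

Since $u<8$, each block $(Q,u)$ embeds isometrically among the points at depth $4$ of a rooted real tree. Choose $z_Q\in Q$ and attach the root to $T_1$ at $f(z_Q)$. Within each block, (3) holds. For $x\in Q$ and $y\in Q'$ in different blocks, the new distance is $d_T=d_{T_1}(fz_Q,fz_{Q'})+8$. It lies between $d_{T_1}(fx,fy)$ and $d_{T_1}(fx,fy)+16$. With $\Delta=\operatorname{dist}(x,y)\ge1/D_1$,

$$\Delta\le d_T\le D_1\Delta+17\le18D_1\Delta=D\Delta.$$

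The retained set is therefore $(D,a)$-tree-like, and (19) follows. □
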